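# Equality Constraints in Nonsmooth Nonconvex Optimization: The Price of a Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(\delta,\varepsilon)$-Goldstein stationary point of a Lipschitz function can be found with $O(\delta^{-1}\varepsilon^{-3})$ gradient queries, whatever the dimension. Known extensions keep this rate under a convex constraint set or under Lipschitz inequality constraints, but they give no information on Lipschitz equality constraints. We determine the dimension-free complexity of this case, where the aim is an approximate form of Clarke's multiplier rule at a $\delta$-feasible point. For $\delta\ge\varepsilon^2$, it equals $\Theta(\delta^{-1}\varepsilon^{-4})$. The upper bound uses only stochastic Jacobians and requires no constraint qualification. The lower bound holds for all randomized algorithms, even with exact values and derivatives and with well-conditioned constraints. As an application, we show that reducing the residual of a Lipschitz system of equations with condition number $\kappa$ by a factor of three takes $\Theta(\kappa^4)$ queries.

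## 1. Introduction

The stationarity notion of Goldstein (1977) is the standard criterion for minimizing functions that are neither smooth nor convex, such as the losses of ReLU networks. A point is $(\delta,\varepsilon)$-stationary if some average of gradients taken within distance $\delta$ of it has norm at most $\varepsilon$. Such a point can be found with $O(\delta^{-1}\varepsilon^{-3})$ queries, independently of the dimension, and this rate is optimal.

**Equality constraints.** Many learning problems require some statistics of the model to take prescribed values; for instance, the losses on several groups should coincide. Such constraints $h(x)=0$ are as irregular as the objective $f$, and they are often expectations that can only be sampled. The classical optimality condition is Clarke's multiplier rule: some nonzero Lagrangian $\lambda_0f+\langle\theta,h\rangle$ is stationary. Can an approximate version of this rule be met with a dimension-free number of queries, and with how many? We know of no earlier guarantee of this kind, even with exact oracles.

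**The price of a multiplier.** We show that the task is feasible and that it is strictly harder than unconstrained minimization. At the natural feasibility tolerance, the extra cost is exactly a factor of order $1/\varepsilon$. This factor is present even without noise and without ill-conditioning. Finding a descent direction for one Lagrangian takes $\varepsilon^{-2}$ queries, and we show that this work may have to be repeated for $\varepsilon^{-2}$ successive multipliers before any real progress is made.

**Short literature review.** Without constraints, the rate $\delta^{-1}\varepsilon^{-3}$ is due to Zhang et al. (2020); see also Davis et al. (2022). Cutkosky et al. (2023) obtained it with stochastic gradients and proved it optimal in that model for $\delta\gtrsim\varepsilon$. Kornowski (2026) proved it optimal for exact gradients as well.

The closest work is that of Grimmer and Jia (2023). They keep this rate, up to a logarithm, under Lipschitz inequality constraints with exact oracles. Their guarantee is void for equalities (Section 3). Known convex constraint sets and convex regularizers are treated at optimal rates by Buzaglo and Kornowski (2026) and Li et al. (2026). Ding and Yuan (2026) study deterministic algorithms under constraints, and Shi and Luo (2026) study nonsmooth nonconvex-concave minimax problems. Kliachkin et al. (2025) point out the lack of guarantees when both the objective and the constraints are stochastic, nonsmooth and nonconvex. Our upper bound covers this setting, given a feasible starting point.

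Our strategy combines two existing techniques. The first is the online-to-nonconvex conversion of Cutkosky et al. (2023), in which a regret minimizer chooses the steps. The second is the block scheme of Mannor et al. (2014) for Blackwell (1956) approachability in unknown games, in which vector payoffs are scalarized along a direction that is frozen during each block. Our lower bound uses the maximum function of Nemirovski and Yudin (1983) and random rotations in the manner of Woodworth and Srebro (2016) and Carmon et al. (2020). Its new ingredient is a mechanism that forces many changes of multiplier.

**Outline.** Section 2 defines the problem and states the main result. Section 3 shows on two examples that the usual reductions fail. Section 4 gives a strategy for a more general task, following a moving target. Section 5 proves the lower bound. Section 6 applies these results to constrained optimization and to systems of equations. Two proofs are deferred to the appendix.

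## 2. Setup, notation, and aim

Norms are Euclidean for vectors and are operator norms for matrices. For a Lipschitz function $\ell:\mathbb R^d\to\mathbb R$ with Clarke subdifferential $\partial\ell$, we set
$$\partial_\delta\ell(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial\ell(x').$$
This set is compact and convex. The set $\partial\ell(x)$ is the convex hull of the limits of gradients at nearby points, and any null set of points may be ignored (Clarke, 1983, Theorem 2.5.1). Hence, if the derivative of $\ell$ along a fixed vector $w$ is at most $-c<0$ almost everywhere on an open set containing the closed $\delta$-ball around $x$, then
$$\operatorname{dist}\bigl(0,\partial_\delta\ell(x)\bigr)\ge c/\|w\|.\tag{1}$$

**Setting.** We minimize $f(x)$ subject to $h(x)\in\mathcal C$. The map $F=(f,h):\mathbb R^d\to\mathbb R^{1+m}$ is $G$-Lipschitz and $\mathcal C\subseteq\mathbb R^m$ is a known closed convex set. Equality constraints correspond to $\mathcal C=\{0\}$. We are given a feasible point $x_1$, the value $h(x_1)$, and a bound $\Delta\ge f(x_1)-\inf f$.

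**Two kinds of oracles.** A *stochastic Jacobian oracle*, queried at a point $x$ where $F$ is differentiable, returns a freshly drawn matrix $\widehat J$ with $\mathbb E\widehat J=\nabla F(x)$ and $\mathbb E\|\widehat J\|^2\le G^2$. It returns no function values. Our upper bounds use this oracle.

A *local oracle* is any deterministic oracle that gives the same answer at $x$ for two maps that coincide near $x$. It may return exact values and all generalized derivatives. Our lower bounds hold for every local oracle.

**Formulation of the aim.** At a local minimizer under the constraints $h=0$, there is a nonzero pair $(\lambda_0,\theta)$ with $\lambda_0\ge0$ and $0\in\partial(\lambda_0f+\langle\theta,h\rangle)(x)$; see Clarke (1983, Theorem 6.1.1). We aim for the Goldstein relaxation of this rule.

**Definition 1.** A point $x$ is a *$(\delta,\varepsilon,\eta)$-Fritz John point* if there exist $c\in\mathcal C$ and a unit vector $(\lambda_0,\theta)$, with $\lambda_0\ge0$ and $\theta$ in the normal cone of $\mathcal C$ at $c$, such that
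$$\|h(x)-c\|\le\eta\qquad\text{and}\qquad\operatorname{dist}\Bigl(0,\ \partial_\delta\bigl(\lambda_0f+\langle\theta,h\rangle\bigr)(x)\Bigr)\le\varepsilon.$$

The natural tolerance is $\eta=G\delta$, the amount by which $h$ may deviate from $h(x)$ on the ball used in the certificate. The *complexity* of the problem is the least number of queries with which a randomized algorithm outputs such a point with probability at least $2/3$, on all instances and for all $d$ and $m$.

**Theorem 2.** *There is a universal constant $c_0>0$ such that, if $\varepsilon\le c_0G$ and*
$$\max\{G\delta,\ \Delta\varepsilon^2/G^2\}\le\eta\le\min\{G^2\delta/\varepsilon,\ c_0\Delta\},$$
*then the complexity under equality constraints is*
$$\Theta\!\left(\frac{\Delta G^4}{\eta\,\varepsilon^4}\right),\qquad\text{that is,}\qquad\Theta\!\left(\frac{\Delta G^3}{\delta\,\varepsilon^4}\right)\quad\text{when }\eta=G\delta.$$
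*This holds both with stochastic Jacobians alone and with exact values and Jacobians.*

The upper bound is Corollary 9 and the lower bound is Theorem 5.

### 2.1 Link with KKT points

Suppose that $\mathcal C=\{0\}$ and that the constraints are qualified at $x$: for some $\sigma\in[2\varepsilon,G]$, we have $\operatorname{dist}(0,\partial_\delta\langle\theta,h\rangle(x))\ge\sigma\|\theta\|$ for all $\theta$. For the multiplier of Definition 1, the sum rule gives
$$\sigma(1-\lambda_0)\le\sigma\|\theta\|\le\varepsilon+\lambda_0G,$$
so that $\lambda_0\ge\sigma/(4G)$. Dividing by $\lambda_0$ yields a Karush–Kuhn–Tucker (KKT) certificate, that is, one with $\lambda_0=1$, of accuracy $4G\varepsilon/\sigma$. Conversely, a KKT certificate can be normalized into a Fritz John certificate of the same accuracy.

Our hard instances are qualified everywhere, with $\sigma/G$ a universal constant. The same rate is thus optimal for KKT points of such well-conditioned problems.

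## 3. Two toy examples on which the usual reductions fail

**Example 1: two inequalities for one equality.** Write $h=0$ as $h\le0$ and $-h\le0$. Putting weight $1/2$ on each inequality and weight $0$ on $f$ gives the zero Lagrangian. Every feasible point is then a Fritz John point of the new problem, so a guarantee for inequalities says nothing about the original one.

**Example 2: an exact penalty.** In the plane with coordinates $(a,b)$, let $f=a$ and $h=b-|a|$. All Goldstein subgradients of a Lagrangian have the form $(\lambda_0-s\theta,\theta)$ with $|s|\le1$. For unit multipliers their norm is at least $\max\{|\theta|,\lambda_0-|\theta|\}\ge1/\sqrt5$, so no point is nearly stationary.

However, the Clarke subdifferential of $f+\mu|h|$ at the origin is $[1-\mu,1+\mu]\times[-\mu,\mu]$. It contains $0$ for every $\mu\ge1$. An unconstrained method may thus stop at the origin, although $f$ decreases linearly along a feasible ray.

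In both examples, multipliers of opposite signs cancel out. A strategy should therefore hold the multiplier fixed while it averages gradients.

## 4. A strategy to follow a moving target

Let $F:\mathbb R^d\to\mathbb R^{d'}$ be $G$-Lipschitz. A *moving target* is a known family $(S_\tau)_{0\le\tau\le\Lambda}$ of nonempty closed convex subsets of $\mathbb R^{d'}$ such that
$$\operatorname{dist}(z,S_{\tau'})\le\operatorname{dist}(z,S_\tau)+\tau'-\tau\qquad\text{for all }z\text{ and all }\tau\le\tau'.$$
We assume that $F(x_1)$ is known and belongs to $S_0$. The strategy keeps $F(x)$ close to the target for as long as it can, and it produces a multiplier when it falls behind.

### 4.1 Description and analysis

We need an auxiliary regret minimizer $\mathcal R$.

**Assumption 3.** The strategy $\mathcal R$ outputs $u_j$ in the unit ball of $\mathbb R^d$ before seeing $\ell_j\in\mathbb R^d$. For all sequences, it ensures that
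$$\sum_{j=1}^B\langle\ell_j,u_j\rangle\le-\Bigl\|\sum_{j=1}^B\ell_j\Bigr\|+3\Bigl(\sum_{j=1}^B\|\ell_j\|^2\Bigr)^{1/2}.$$

Projected online gradient descent with adaptive step sizes satisfies this assumption, with $2\sqrt2$ in place of $3$; see Orabona (2019, Chapter 4).

Given $\delta>0$, $\varepsilon\in(0,G]$ and $\eta\in(0,\Lambda]$, we set
$$r=\min\Bigl\{\frac\delta2,\frac{\varepsilon\eta}{120G^2}\Bigr\},\quad\gamma=\frac{\varepsilon r}{30},\quad K=\Bigl\lceil\frac\Lambda\gamma\Bigr\rceil,\quad B=\Bigl\lceil\max\Bigl\{\frac{180^2G^2}{\varepsilon^2},\frac{17000\,KG^2r^2}{\eta^2}\Bigr\}\Bigr\rceil.$$

---

*Initialization:* $z_1=F(x_1)$.

*For* $n=1,\dots,K+1$:

1. Let $\tau_n=\min\{(n-1)\gamma,\Lambda\}$ and let $c_n$ be the projection of $z_n$ onto $S_{\tau_n}$. Write $z_n-c_n=\rho_n\lambda_n$ with $\rho_n\ge0$ and $\|\lambda_n\|=1$.
2. If $\rho_n>\eta/2$, let $n_0<n$ be the last index with $\rho_{n_0}\le\eta/8$. Draw $\nu$ uniformly in $\{n_0+1,\dots,n-1\}$ (take $\nu=1$ if this set is empty), output $(x_\nu,\tau_\nu,c_\nu,\lambda_\nu)$, and stop. Otherwise, if $n=K+1$, output $(x_n,\tau_n,c_n,\lambda_n)$ and stop.
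3. Restart $\mathcal R$ and set $x_{n,1}=x_n$. For $j=1,\dots,B$:
   - get $u_j$ from $\mathcal R$ and set $x_{n,j+1}=x_{n,j}+(r/B)u_j$;
   - draw $s_j$ uniformly in $[0,1]$ and $\xi_j$ uniformly in the unit ball;
   - query the oracle at $x_{n,j}+s_j(r/B)u_j+r\xi_j$ to get $\widehat J_j$, and give $\widehat J_j^{\top}\lambda_n$ to $\mathcal R$.
4. Set $x_{n+1}=x_{n,B+1}$ and $z_{n+1}=z_n+(r/B)\sum_j\widehat J_ju_j$.

---

**Figure 1:** The strategy. The vector $z_n$ estimates $F(x_n)$ from Jacobians alone.

**Theorem 4.** *The strategy of Figure 1 makes*
$$O\!\left(\frac{\Lambda G^2}{\delta\varepsilon^3}+\frac{\Lambda G^4}{\eta\varepsilon^4}+\frac{\Lambda^2G^2}{\eta^2\varepsilon^2}\right)\tag{2}$$
*queries. With probability at least $2/3$, its output $(x,\tau,c,\lambda)$ satisfies $c\in S_\tau$ and $\|F(x)-c\|\le\eta$, as well as one of the following:*

- *(a) $\tau=\Lambda$;*
- *(b) the unit vector $\lambda$ is normal to $S_\tau$ at $c$, and $\operatorname{dist}\bigl(0,\partial_\delta\langle\lambda,F\rangle(x)\bigr)\le\varepsilon$.*

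**Comments on the bound.** A block costs about $G^2/\varepsilon^2$ queries and moves the target by about $\varepsilon r$. It must fit in a $\delta$-ball, which gives the first term of (2). It must also be short enough for the direction $\lambda_n$ to turn by an angle of only $O(\varepsilon/G)$, which gives the second term. The third term is the cost of never observing a value of $F$. It is dominated by the second one when $\eta\ge\Lambda\varepsilon^2/G^2$.

**Proof.** We have $Gr\le\eta/120$ and $\gamma\le Gr\le\Lambda$, hence $K\le60\Lambda/(\varepsilon r)$. The number of queries is at most $KB$, which is bounded by (2).

*Step 1: what a block estimates.* Let $F_r(x)=\mathbb E F(x+r\xi)$, with $\xi$ uniform in the unit ball. This map is continuously differentiable, with $\nabla F_r(x)=\mathbb E\nabla F(x+r\xi)$ and $\|F_r-F\|\le Gr$. By Rademacher's theorem, $F$ is almost surely differentiable at all queries.

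Fix a block $n$. Let $J_j$ be the conditional expectation of $\widehat J_j$ given everything that precedes the draw of $(s_j,\xi_j)$. Integrating over $s_j$ gives $F_r(x_{n,j+1})-F_r(x_{n,j})=(r/B)J_ju_j$. Therefore $z_{n+1}-z_n=D_n+E_n$, where
$$D_n=F_r(x_{n+1})-F_r(x_n),\qquad\|D_n\|\le Gr,\qquad E_n=\frac rB\sum_j(\widehat J_j-J_j)u_j.$$
All queries of the block lie within distance $2r\le\delta$ of $x_n$, and $\lambda_n$ is fixed during the block. Hence
$$g_n:=\frac1B\sum_jJ_j^{\top}\lambda_n\in\partial_\delta\langle\lambda_n,F\rangle(x_n).\tag{3}$$
Define $\widehat g_n$ in the same way with the $\widehat J_j$, and let
$$X_n=2\|E_n\|+r\|\widehat g_n-g_n\|+\frac{3r}B\Bigl(\sum_j\|\widehat J_j^{\top}\lambda_n\|^2\Bigr)^{1/2}.$$
Denote by $\mathbb E_n$ the expectation given the previous blocks. Orthogonality of martingale increments and Minkowski's inequality give
$$\mathbb E_n\|E_n\|^2\le\frac{G^2r^2}B,\qquad(\mathbb E_nX_n^2)^{1/2}\le\frac{6Gr}{\sqrt B}\le\frac{\varepsilon r}{30}.\tag{4}$$

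*Step 2: the drift of the distance.* If $\rho_n>0$, then
$$\rho_{n+1}\le\gamma+\|E_n\|+\|\rho_n\lambda_n+D_n\|\le\gamma+\|E_n\|+\rho_n+\langle\lambda_n,D_n\rangle+\frac{G^2r^2}{2\rho_n}.$$
We have $\langle\lambda_n,D_n+E_n\rangle=(r/B)\sum_j\langle\widehat J_j^{\top}\lambda_n,u_j\rangle$. Bounding this sum by Assumption 3 yields
$$\rho_{n+1}\le\rho_n-r\|g_n\|+\gamma+\frac{G^2r^2}{2\rho_n}+X_n.\tag{5}$$

*Step 3: a good event.* Set $E_n=0$ and $X_n=0$ for the blocks that are not played. Consider the event on which, for all $n\le K$,
$$\Bigl\|\sum_{i\le n}E_i\Bigr\|\le\frac\eta{32}\qquad\text{and}\qquad\Bigl|\sum_{i\le n}(X_i-\mathbb E_iX_i)\Bigr|\le\frac\eta8.$$
By (4) and Doob's maximal inequality, it fails with probability at most $(32^2+8^2\cdot36)KG^2r^2/(B\eta^2)\le1/5$. We now work on this event. For each index with $\rho_n\le\eta/2$, and in particular for the output index,
$$\|F(x_n)-c_n\|\le2Gr+\eta/32+\eta/2\le\eta.$$

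*Step 4: conclusion.* If $\rho_n$ never exceeds $\eta/2$, then (a) holds. Otherwise, let $n_1$ be the stopping index and $I=\{n_0+1,\dots,n_1-1\}$. Since
$$\rho_{n_0+1}\le\eta/8+\gamma+Gr+\eta/16\le\eta/4,$$
the set $I$ is not empty. For $n\in I$, we have $\rho_n>\eta/8$. Thus $\lambda_n$ is normal to $S_{\tau_n}$ at $c_n$, and $G^2r^2/(2\rho_n)\le\varepsilon r/30$. Summing (5) over $I$ and using (4), we get
$$\frac\eta4<\rho_{n_1}-\rho_{n_0+1}\le-r\sum_{n\in I}\|g_n\|+|I|\,\frac{\varepsilon r}{10}+\frac\eta4.$$
The average of the $\|g_n\|$ over $I$ is thus at most $\varepsilon/10$. By Markov's inequality and (3), the index $\nu$ satisfies (b) with probability at least $9/10$. Finally, $(4/5)(9/10)\ge2/3$. ∎

## 5. The extra factor cannot be avoided

**Theorem 5.** *There is a universal constant $c_0>0$ with the following property. Let $\varepsilon\le c_0G$ and $\max\{G\delta,\eta\}\le c_0\Delta$. Consider a randomized algorithm that makes at most*
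$$c_0\,\frac{G^4}{\varepsilon^4}\,\min\Bigl\{\frac{\Delta}{\max\{G\delta,\eta\}},\ \frac{G^2}{\varepsilon^2}\Bigr\}$$
*queries to a local oracle. On some equality-constrained instance, it outputs a $(\delta,\varepsilon,\eta)$-Fritz John point with probability at most $1/10$.*

The notation of this section and of the appendix is independent of that of Section 4. We fix an even integer $L\ge2$ and set
$$\beta=L^{-1/2},\qquad s=1/(4L^2),\qquad M=480.$$
We first build a gadget that takes about $L^2$ queries to traverse. We then chain several gadgets, and finally hide their coordinates.

### 5.1 One gadget forces many changes of multiplier

The variables of the gadget are scalars $a_1,\dots,a_L$, vectors $p_1,\dots,p_{L-1}\in\mathbb R^L$, and a scalar $t$ called the *exit*. We also write $p_L=\beta t\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

Let $y_k$ be $1/\beta$ times the average of the $L/2$ smallest coordinates of $p_k$. As a function of $p_k$, it is a minimum of linear forms of norm $\sqrt2$. It increases at rate $1$ along the unit vector $\beta\mathbf 1$, and $\beta y_k\ge\min_lp_{k,l}$. Note that $y_L=t$.

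For $k<L$, let $\psi_k=(y_k-s)_+$. For $1\le k,l\le L$, let
$$P_{k,l}=2\beta\sum_{j<k}(a_j-y_j)_++2(\beta a_k-p_{k,l})_+-s\bigl((k-1)L+l\bigr).$$
The objective and the constraints of the gadget are
$$\phi=-\beta a_1-2\beta\sum_{k<L}\psi_k+\max_{k,l}P_{k,l},\qquad\bar h_k=2\psi_k-a_{k+1}\quad(k<L).$$

The mechanism is as follows. To gain from an increase of $a_k$, an algorithm has to raise the coordinates of $p_k$, which it discovers one at a time. Once more than half of them are raised, $\psi_k$ becomes positive and constraint $k$ is violated. Repairing the violation requires an increase of $a_{k+1}$, and the search starts again with $p_{k+1}$.

We denote by $v_k$ the direction that adds $1$ to $a_k$ and $\beta\mathbf 1$ to $p_k$. (For $k=L$, it adds $1$ to $a_L$ and to $t$.) Its norm is $\sqrt2$.

**Lemma 6.**

- *(i) The maps $\phi$ and $\bar h$ are piecewise affine, and respectively $8$-Lipschitz and $3$-Lipschitz. The function $\phi$ is $2$-Lipschitz in $(a_2,\dots,a_L)$, and its slope in $t$ lies in $[-2\beta,0]$.*
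- *(ii) For all $\lambda_0\ge0$ and $\theta\in\mathbb R^{L-1}$, there exists $k$ such that $\lambda_0\phi+\langle\theta,\bar h\rangle$ decreases everywhere along $v_k$ at rate at least $\beta\lambda_0$.*
- *(iii) Everywhere, $\phi\ge-2\|\bar h\|-2\beta t-1$.*

**Proof.** (i) The gradient of $P_{k,l}$ has norm at most $2$ in the variables $a_j$, at most $2\sqrt2$ in $(p_j)_{j<k}$, and at most $2$ in the remaining variables. Thus $P_{k,l}$ is $4$-Lipschitz. The vector $\psi$ is $\sqrt2$-Lipschitz, so $2\beta\sum_k\psi_k$ is $2\sqrt2$-Lipschitz. The exit appears only through $2\beta(a_L-t)_+$ in the $P_{L,l}$. The claims follow.

(ii) With the convention $\theta_0=\beta\lambda_0$,
$$\lambda_0\phi+\langle\theta,\bar h\rangle=\lambda_0\max_{j,l}P_{j,l}-\sum_{j\le L}\theta_{j-1}a_j+2\sum_{j<L}(\theta_j-\beta\lambda_0)\psi_j.$$
Let $k$ be the first index in $\{1,\dots,L-1\}$ with $\theta_k\le\beta\lambda_0$, or $k=L$ if there is none. Along $v_k$, every $P_{j,l}$ is constant. The second term decreases at rate $\theta_{k-1}\ge\beta\lambda_0$, and the third term does not increase.

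(iii) We bound the maximum from below by $P_{L,1}$. We use $(a_1-y_1)_+\ge(a_1)_+-\psi_1-s$, and $(a_k-y_k)_+\ge a_k-y_k$ for $k\ge2$. Since $a_{k+1}=2\psi_k-\bar h_k$ and $y_k\le\psi_k+s$ for $k<L$,
$$\sum_{k\le L}(a_k-y_k)_+\ge(a_1)_++\sum_{k<L}\psi_k-\sum_{k<L}\bar h_k-t-Ls.$$
The terms in $\psi_k$ cancel in $\phi$, and $2(a_1)_+\ge a_1$. Hence $\phi\ge-2\beta\sum_k\bar h_k-2\beta t-3sL^2$. The Cauchy–Schwarz inequality concludes the proof. ∎

### 5.2 A chain of gadgets has no stationary point before its last exit

Take $n\le L$ copies of the gadget, indexed by $i$, and let $\bar h$ now collect all their constraints. It is still $3$-Lipschitz. The sum of the objectives $\phi_i$ would have a Lipschitz constant of order $\sqrt n$, so we switch the copies on one at a time.

We write a point as $u=(z,t)$, where $t=(t_1,\dots,t_n)$ collects the exits. Let $z_{i,k}=(a_{i,k},p_{i,k})$ for $k<L$ and $z_{i,L}=a_{i,L}$. Define
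$$\|z\|_*=\max_{i,\,k<L,\,l}|p_{i,k,l}|+\beta\Bigl(\sum_i\Bigl(\sum_k\|z_{i,k}\|\Bigr)^2\Bigr)^{1/2},\qquad N(z)=\bigl\|(|z|-s)_+\bigr\|_*,$$
where $(|z|-s)_+$ is taken coordinatewise. The norm $\|\cdot\|_*$ is monotone in the absolute values of the coordinates. Hence $N$ is convex, and it is $1$-Lipschitz for $\|\cdot\|_*$. Since $z$ has at most $L^3$ coordinates,
$$\beta\|z\|\le\|z\|_*\le2\|z\|\qquad\text{and}\qquad\|z\|_*\le N(z)+1.\tag{6}$$

Let $[b]_A^B$ denote the clipping of $b$ to the interval $[A,B]$. We put
$$b_i=\beta t_i,\qquad g_i=[b_i-4]_0^1,\qquad\alpha_i=(1-g_i)\prod_{j<i}g_j,\qquad\mu(b)=(-1-b)_+-[b-1]_0^7.$$
The weights $\alpha_i$ are nonnegative and sum to at most $1$. The objective of the chain is
$$\bar f(u)=\sum_{i\le n}\alpha_i\,[\phi_i]_{-9M}^{9M}+\bigl(N(z)-M\bigr)_++(18M+1)\sum_{i\le n}\mu(b_i).$$

For fixed values of the $\phi_i$, the first sum has slope at most $18M$ in absolute value in each $g_j$. As $\beta\sqrt n\le1$, the function $\bar f$ is Lipschitz with constant $8+2+36M+1\le37M$. Moreover,
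$$\bar f(0)\le0,\qquad\bar f\ge-136Mn,\qquad\bar h(0)=0.$$

We call the coordinates $a_{i,k}$ with $k\ge2$ *tied*, and all the others *free*. With the corresponding splitting $u=(u^{\rm fr},u^{\rm ti})$, the constraints read
$$\bar h(u)=2\psi(u^{\rm fr})-u^{\rm ti}.$$
The function $\bar f$ is $3$-Lipschitz in $u^{\rm ti}$, since each $\phi_i$ is $2$-Lipschitz and $N$ is $1$-Lipschitz in these coordinates.

The next two lemmas are proved in the appendix.

**Lemma 7.** *Let $u$ satisfy $\|\bar h(u)\|\le1$ and $|t_n|<1$, and let $\|\theta\|\le4\lambda_0$. There exists $w$ with $\|w\|\le10$ such that, at almost every $u'$ in the open unit ball around $u$:*

- *the derivative of $\lambda_0\bar f+\langle\theta,\bar h\rangle$ along $w$ is at most $-\beta\lambda_0/2$;*
- *$\langle(u')^{\rm fr},w^{\rm fr}\rangle\le2M/\beta$.*

We now split the coordinates into an ordered list of *packets*, copy after copy. Within a copy, each $k=1,\dots,L-1$ in turn contributes $L/2$ packets. The $l$-th of them contains $p_{k,l}$. In addition, the first contains $a_k$, and the last contains all $p_{k,l}$ with $l>L/2$. The copy ends with the packet $\{a_L,t\}$.

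There are $Q\ge nL^2/4$ packets in total. We denote by $I_q$ the union of the first $q$ of them.

**Lemma 8.** *Let $0\le q<Q$. Consider the open set on which all coordinates outside $I_q$ are smaller than $\varsigma=s/(5L)$ in absolute value. On this set:*

- *$\bar f$, $\phi_1$ and $\psi$ depend only on the coordinates in $I_{q+1}$;*
- *$\psi_{i,k}=0$ unless the coordinate $a_{i,k+1}$ belongs to $I_{q+1}$.*

### 5.3 Proof of Theorem 5

**The instance.** Let $R=608M^2L$, let $D$ be a large integer, and let $\pi_A$ denote the projection onto the centered ball of radius $A$ in $\mathbb R^D$. Let $U$ and $V$ be matrices with $D$ rows and orthonormal columns, indexed by the free and the tied coordinates respectively. For $x=(Y,Z)\in\mathbb R^{2D}$, set
$$u(x)=\bigl(U^{\top}\pi_{2R}(Y),\ V^{\top}\pi_{7R}(Z)\bigr),$$
$$f(x)=\bar f(u(x))+76M\bigl(\|Y\|-R\bigr)_+,\qquad h(x)=2V\psi\bigl(U^{\top}\pi_{2R}(Y)\bigr)-Z.\tag{7}$$
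The map $F=(f,h)$ is Lipschitz with constant $G_0=114M$. The origin is feasible and $f(0)-\inf f\le136Mn$. The Jacobian of $h$ in $Z$ is minus the identity, so the constraints are qualified with $\sigma=1$.

We also have $\|Z\|\le6R+\|h(x)\|$. Therefore
$$\bar h(u(x))=V^{\top}h(x)\qquad\text{whenever }\|h(x)\|\le R.\tag{8}$$

**No certificate before the last exit.** Suppose that $\|h(x)\|\le1$ and that the coordinate $t_n$ of $u(x)$ satisfies $|t_n|<1$. Let $(\lambda_0,\theta)$ be a unit vector with $\lambda_0\ge0$, and let $\ell=\lambda_0f+\langle\theta,h\rangle$. We exhibit a descent direction for $\ell$ on the open unit ball around $x$.

*Case 1: $\|\theta\|>4\lambda_0$.* Along $(0,\theta/\|\theta\|)$, the derivative is at most $3\lambda_0-\|\theta\|\le-\|\theta\|/4\le-1/5$.

In the two remaining cases, $\|\theta\|\le4\lambda_0$ and thus $\lambda_0\ge1/5$.

*Case 2: $\|Y\|\ge R+1$.* Along $(-Y/\|Y\|,0)$, the derivative of the norm of the first block is at most $-1/2$ throughout the ball. The derivative of $\ell$ is thus at most $\lambda_0(37M+12-38M)\le-1/5$.

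*Case 3: $\|Y\|<R+1$.* Both projections are the identity on the ball. By (8), Lemma 7 applies to $u(x)$ and $(\lambda_0,V^{\top}\theta)$, and gives a vector $w$. Along $(Uw^{\rm fr},Vw^{\rm ti})$, which has norm at most $10$, the derivative of $\ell$ is almost everywhere at most
$$-\frac{\beta\lambda_0}2+76M\lambda_0\,\frac{2M}{\beta R}=-\frac{\beta\lambda_0}4\le-\frac\beta{20}.$$

In all cases, (1) gives $\operatorname{dist}(0,\partial_{1/2}\ell(x))\ge\beta/200$. Hence $x$ is not a $(1/2,\beta/400,1)$-Fritz John point.

**The last exit is not found in fewer than $Q$ queries.** Draw $U$ and $V$ independently and uniformly. Let $F^{[q]}$ be defined by (7) with all columns outside $I_q$ replaced by zero. By Lemma 8, the maps $F$ and $F^{[q+1]}$ coincide near every $x$ such that the coordinates of $u(x)$ outside $I_q$ are smaller than $\varsigma$ in absolute value.

Consider an algorithm that makes $T<Q$ queries, and regard its output as query number $T+1$. In an auxiliary run, we answer its $q$-th query $\widetilde x_q$ according to $F^{[q]}$. Then $\widetilde x_q$ is a function of the random seed and of the columns in $I_{q-1}$.

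There are at most $2L^3$ columns. Given the seed and the columns in $I_{q-1}$, every other column is uniform on the unit sphere of a subspace of dimension at least $D-2L^3$. By Chebyshev's inequality, the corresponding coordinate of $u(\widetilde x_q)$ is at least $\varsigma$ in absolute value with probability at most
$$\frac{49R^2}{\varsigma^2(D-2L^3)}.$$
For $D$ large enough, with probability at least $9/10$, this happens for no such column and no $q\le T+1$.

On this event, by locality and induction on $q$, the true run coincides with the auxiliary run. Since $t_n$ lies in the last packet, the output satisfies $|t_n|<\varsigma<1$. By averaging, there is a fixed pair $(U,V)$ for which this holds with probability at least $9/10$ over the seed.

**Scaling.** Let $\zeta=\max\{2\delta,\,G_0\eta/G\}$ and consider the $G$-Lipschitz map $x\mapsto(G\zeta/G_0)F(x/\zeta)$. Let $L$ be the largest even integer not exceeding $(G/(400G_0\varepsilon))^2$, and let
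$$n=\min\Bigl\{L,\ \Bigl\lfloor\frac{\Delta}{136M\max\{G\delta,\eta\}}\Bigr\rfloor\Bigr\}.$$
For $c_0$ small enough, $L\ge2$ and $n\ge1$. Since $G\zeta/G_0\le\max\{G\delta,\eta\}$, the initial gap is at most $\Delta$. If $x$ is a $(\delta,\varepsilon,\eta)$-Fritz John point of the scaled instance, then $x/\zeta$ is a $(1/2,\beta/400,1)$-Fritz John point of $F$. The bound $Q\ge nL^2/4$ concludes the proof. ∎

### 5.4 Discussion: what is not covered?

First, we do not claim that the bounds are tight outside the range of Theorem 2, in particular when $\eta\ll G\delta$. Second, the hard instances have many constraints, and a faster rate may be possible for fixed $m$.

Third, Grimmer and Jia (2023) use the set $\lambda_0\partial_\delta f+\sum_i\theta_i\partial_\delta h_i$, in which each function is averaged separately. This set contains $\partial_\delta(\lambda_0f+\langle\theta,h\rangle)$. Our upper bound thus also provides certificates of this weaker form, but our lower bound concerns Definition 1 only.

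## 6. Applications

### 6.1 Stochastic optimization under equality and inequality constraints

**Corollary 9.** *Let $\mathcal C$ be any closed convex set, and let $\delta,\eta>0$ and $0<\varepsilon\le G$. A $(\delta,\varepsilon,\eta)$-Fritz John point can be found with probability at least $2/3$ using a number of stochastic Jacobians bounded by (2), with $\Lambda=\Delta+2\eta$.*

**Proof.** Subtracting a constant from $f$ does not affect the oracle, so we may assume that $f(x_1)=0$. Apply Theorem 4 to $S_\tau=(-\infty,-\tau]\times\mathcal C$. Alternative (a) would give $f(x)\le-\Delta-\eta$, which is impossible. In alternative (b), a vector normal to this product set has the form $(\lambda_0,\theta)$ required by Definition 1. ∎

In the range of Theorem 2, we have $\Lambda=O(\Delta)$ and the second term of (2) dominates. In the same range, the minimum in Theorem 5 equals $\Delta/\eta$. This proves Theorem 2.

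Taking for $\mathcal C$ a product of points, intervals and half-lines covers any mixture of equalities and of one-sided or two-sided inequalities, such as bounds on the differences between group losses. If only an estimate $c\in\mathcal C$ of $h(x_1)$ is available, we apply the corollary to $h-h(x_1)+c$, which has the same Jacobians. The tolerance then becomes $\eta+\|h(x_1)-c\|$.

### 6.2 Lipschitz systems of equations

We say that a $G$-Lipschitz map $F$ is *$\sigma$-regular* on an open set if $\|J^{\top}\lambda\|\ge\sigma\|\lambda\|$ for all $\lambda$ and all $J$ in the convex hull of its Jacobians on this set. This is a quantitative form of the rank condition in the inverse function theorem of Clarke (1976). The condition number is $\kappa=G/\sigma$.

**Corollary 10.** *Fix any $A\ge62$. Consider the $G$-Lipschitz maps with known $F(0)\ne0$ that are $\sigma$-regular on the open ball of radius $A\|F(0)\|/\sigma$ around the origin. Finding $x$ with $\|F(x)\|\le\|F(0)\|/3$ has complexity $\Theta(\kappa^4)$ as $\kappa\to\infty$. The upper bound holds with stochastic Jacobians, and the lower bound holds with any local oracle.*

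**Proof.** For the upper bound, apply Theorem 4 with
$$\Lambda=\|F(0)\|,\quad S_\tau=\{(1-\tau/\Lambda)F(0)\},\quad\eta=\Lambda/3,\quad\varepsilon=\sigma/2,\quad\delta=\Lambda/\sigma.$$
The $\delta$-balls around the iterates stay within distance $Kr+\delta<62\Lambda/\sigma$ of the origin. Regularity thus excludes alternative (b), and (2) is $O(\kappa^4)$.

For the lower bound, let $L$ be the largest even integer not exceeding $(\kappa/54)^2$. Take $n=1$, and define $u(x)$ and $h$ as in Section 5.3, but with $R=2A\kappa$. Consider
$$F(x)=\bigl(\phi(u(x))-\phi(0)+15,\ h(x)\bigr).$$
This map is $9$-Lipschitz and $\|F(0)\|=15$. Both projections are the identity on the ball of radius $R\ge15A\kappa/9$.

We check regularity on this ball. Let $(\lambda_0,\theta)$ be a unit vector; up to a change of sign, $\lambda_0\ge0$.

- If $\|\theta\|>4\lambda_0$, the derivative of $\langle(\lambda_0,\theta),F\rangle$ along $(0,\theta/\|\theta\|)$ is at most $-1/5$.
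- Otherwise, $\lambda_0\ge1/\sqrt{17}$, and Lemma 6(ii) gives a unit direction along which the derivative is at most $-\beta/\sqrt{34}$.

These directions do not depend on the point. Hence $F$ is $(\beta/6)$-regular on the ball, and $\beta/6\ge9/\kappa$.

Now suppose that $\|F(x)\|\le5$ and that the exit of $u(x)$ satisfies $|t|<1$. By (8), Lemma 6(iii) and $\phi(0)\le0$, the first component of $F(x)$ is at least $12-2\|h(x)\|$. This gives $\sqrt5\,\|F(x)\|\ge12$, a contradiction. A solution thus has $|t|\ge1$. By Lemma 8 and the rotation argument of Section 5.3, finding one with probability $2/3$ takes at least $L^2/4=\Omega(\kappa^4)$ queries. ∎

## Appendix A. Proof of Lemma 7

We consider points $u'=(z',t')$ of the ball near which $\bar h$ and all the $\phi_i$ are affine. Almost every point is of this kind. On the ball, each $b_i$ differs from its value at $u$ by less than $1$, and $N$ differs from $N(z)$ by less than $2$.

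**First case: some $b_j$ lies in $(-\infty,-2]\cup[2,7]$ at $u$.** Let $w$ be the unit vector of the coordinate $t_j$. Along $w$, the maps $\bar h$ and $N$ are constant and no $\phi_i$ increases. The variation of the weights $\alpha_i$ contributes at most $18M\beta$ to the derivative of $\bar f$. Moreover, $\mu'(b_j)=-1$ on the whole ball. The derivative of $\bar f$ is thus at most $-\beta$. Finally, $t_j'\le8/\beta$.

**Second case: every $b_i$ lies in $(-2,2)\cup(7,\infty)$ at $u$.** Let $j$ be the first index with $|b_j|<2$. It exists because $|t_n|<1$. On the ball, $\alpha_j=1$ and the other weights vanish, so that
$$\bar f=[\phi_j]_{-9M}^{9M}+(N-M)_++(18M+1)\sum_i\mu(b_i).$$
We first study the shrinking direction
$$\rho=-\frac{\beta}{\max\{N(z),M\}}\,(z,0).$$
It leaves the exits unchanged, and $\|\rho\|\le2$ by (6).

*Effect of $\rho$ on $\phi_j$ and $\bar h$.* The constant term of an affine piece of $\phi_j$ is at most $2\beta Ls+L^2s\le1$ in absolute value. That of a piece of $\bar h$ has norm at most $2Ls\le1$. Hence
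$$|\langle\nabla\phi_j(u'),u'\rangle-\phi_j(u')|\le1\qquad\text{and}\qquad\|\nabla\bar h(u')u'-\bar h(u')\|\le1.$$
Lemma 6(iii) gives $\phi_j(u)\ge-7$. We now use Lemma 6(i), the bound $\|u-u'\|\le1$, and the fact that $\bar h$ does not depend on the exits. We obtain
$$\langle\nabla\phi_j(u'),(z,0)\rangle\ge\phi_j(u)-1-2\cdot8-2\beta|t_j|\ge-28,$$
$$\|\nabla\bar h(u')(z,0)\|\le\|\bar h(u)\|+1+2\cdot3\le8.$$
The derivative of $\lambda_0[\phi_j]_{-9M}^{9M}+\langle\theta,\bar h\rangle$ along $4\rho$ is therefore at most
$$\frac{4\beta}M\bigl(28\lambda_0+8\|\theta\|\bigr)\le\frac{240\beta\lambda_0}M=\frac{\beta\lambda_0}2.\tag{9}$$

*Effect of $\rho$ on $N$.* The function $N$ is convex, $2$-Lipschitz, and vanishes at $0$. Its one-sided derivative at $z'$ along $-z'$ is thus at most $-N(z')$, and its derivative along $-z$ is at most $2-N(z')$. Whenever $N(z')\ge M$, its derivative along $4\rho$ is consequently at most
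$$-4\beta\,\frac{N(z')-2}{N(z')+2}\le-3\beta.\tag{10}$$

*If $N(z)\ge M+2$,* we take $w=4\rho$. We have $N>M$ on the ball, so (9) and (10) bound the derivative of the Lagrangian by $\beta\lambda_0/2-3\beta\lambda_0$. Since $\langle u^{\rm fr},\rho^{\rm fr}\rangle\le0$, we also have $\langle(u')^{\rm fr},w^{\rm fr}\rangle\le\|w\|\le8$.

*If $N(z)<M+2$,* the clipping is inactive on the ball. Indeed, we bound each term of $\phi_j$ using $|y_k|\le\sqrt2\|p_k\|$ and then apply (6):
$$|\phi_j(u')|\le8\|z'\|_*+2\beta|t_j'|+1\le8(M+5)+7<9M.$$
Let $v_k$ be the direction given by Lemma 6(ii) in copy $j$. We take $w=v_k+4\rho$, which has norm at most $10$. The three parts of the Lagrangian behave as follows along $w$.

- By Lemma 6(ii) and (9), the derivative of $\lambda_0\phi_j+\langle\theta,\bar h\rangle$ is at most $-\beta\lambda_0/2$.
- The $z$-part of $v_k$ has $\|\cdot\|_*$-norm at most $\beta+\sqrt2\beta\le3\beta$. By (10), the term $(N-M)_+$ has a nonpositive derivative.
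- No exit decreases and $\mu$ is nonincreasing, so $\sum_i\mu(b_i)$ has a nonpositive derivative.

Finally, by (6),
$$\langle(u')^{\rm fr},w^{\rm fr}\rangle\le\sqrt2\bigl(\|z\|+|t_j|\bigr)+10\le\sqrt2\,(M+5)/\beta+10\le2M/\beta.\qquad∎$$

## Appendix B. Proof of Lemma 8

Call a coordinate *small* if it lies outside $I_q$. Suppose that packet $q+1$ belongs to copy $j$.

The exits $t_i$ with $i\ge j$ are small, so $g_i=0$ and $\mu(b_i)=0$ for these indices. In particular, $\alpha_i=0$ for $i>j$. The function $N$ does not depend on small coordinates, because $\varsigma<s$.

If at least $L/2$ coordinates of a vector $p_{i,k}$ are small, then $y_{i,k}\le\varsigma/\beta<s$ and $\psi_{i,k}=0$. Otherwise, all the packets of $p_{i,k}$ lie in $I_q$, and $a_{i,k+1}$ lies in $I_{q+1}$. This proves the claims about $\psi$.

The copies before $j$ involve only coordinates in $I_q$. It thus remains to study $\max_{k,l}P_{k,l}$ in copy $j$. If packet $q+1$ is the last one of this copy, there is nothing to prove. Otherwise, it is the $l$-th packet of some index $k<L$. The terms $P_{k',l'}$ with $k'<k$, or with $k'=k$ and $l'\le l$, involve only coordinates in $I_{q+1}$. We show that no other term attains the maximum.

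For $l'>l$, both $p_{k,l}$ and $p_{k,l'}$ are small, so
$$P_{k,l'}-P_{k,l}\le4\varsigma-s<0.$$

For $k'>k$, let $l^*$ index a smallest coordinate of $p_k$. Since $\beta y_k\ge p_{k,l^*}$, we have
$$2\beta(a_k-y_k)_+\le2(\beta a_k-p_{k,l^*})_+.$$
Each of the indices $k+1,\dots,k'$ involves only small coordinates and contributes at most $4\varsigma$ to $P_{k',l'}$. Hence, for all $l'$,
$$P_{k',l'}-P_{k,l^*}\le4L\varsigma-s<0.\qquad∎$$
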